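# Instance-Optimal Certification of Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bound from an approximate linear program (ALP) is valid only if its solution satisfies a continuum of constraints. We ask how many constraints must be evaluated, on a given Markov decision process, to find a near-optimal solution and certify its feasibility. We show that the answer is essentially the size of the smallest certificate held by any near-optimal solution, so the search for that solution costs almost nothing. Our method samples constraints according to their dual weight times their uncertainty. On every $L$-Lipschitz instance with exact evaluations, its expected effort is at most 10 times that of any method that is valid on $281L$-Lipschitz instances, even one tailored to the instance. Neither constant depends on the number of basis functions, the state-action dimension $n$, the discount factor, or the accuracy. With noisy evaluations we lose a logarithmic factor. We also express the certificate size through a saddle-point problem regularized by the Rényi divergence of order $n/(n+1)$. The exact ALP solution and its Kullback-Leibler regularized versions can be exponentially more expensive to certify than the solution our method finds.

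## 1. Introduction

Approximate linear programming computes a value function approximation for a large Markov decision process (MDP), together with a lower bound on the optimal policy cost (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). The bound requires feasibility in one constraint per state-action pair. With continuous states and actions, an algorithm must infer this feasibility from finitely many evaluations.

Lin, Nadarajah, and Soheili (2018) write the ALP as a saddle-point problem in the basis function weights and a constraint violation density. Their proximal stochastic mirror descent method (PSMD) returns $\alpha$-optimal weights and a lower bound in about $\alpha^{-2}$ iterations. The iterations and the bound both use exact samples from Gibbs densities that involve all the constraints. The iteration count thus leaves open how much of the ALP has to be examined. A uniform grid uses order $\alpha^{-n}$ constraints, where $n$ is the state-action dimension. The violation densities reported by Lin et al. are highly concentrated, which suggests that some instances need far fewer.

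We therefore ask: *on a given instance, how many constraint evaluations are needed to produce the output of PSMD, and can one algorithm attain this number on all instances?* The difficulty is that the set of nearly binding constraints changes with the weights. Two $\alpha$-optimal weight vectors can have very different verification costs, and an algorithm has to locate the cheap one without paying to examine the others.

We resolve this difficulty with dual-guided sampling (DGS). DGS solves a finite restriction of the ALP and draws the next constraint from the dual solution, reweighted by uncertainty and evaluation cost. For every near-optimal weight vector simultaneously, half of the expected effort goes to constraints that a certificate for that vector would need anyway. We complement this guarantee with lower bounds that hold on each instance and for randomized methods. We also show that the resulting complexity is determined by the regularized saddle-point value of Lin et al., once their Kullback-Leibler (KL) regularizer is replaced by a Rényi divergence.

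We position our results in §2 and set up the model in §3. We define the certificate size in §4, analyze DGS in §5, and give a deterministic implementation in §6. We draw two consequences in §7 and conclude in §8. All proofs are in the electronic companion that follows the references.

## 2. Literature review and novelty

The usual ALP solution methods are constraint sampling (de Farias and Van Roy 2004), which does not certify feasibility, and row generation (e.g., Adelman 2007), which solves a global optimization problem at each iteration. In semi-infinite programming, Still (2001) derives discretization rates, and Wei et al. (2020) analyze a primal-dual method. Bhattacharjee et al. (2005), Floudas and Stein (2007), and Mitsos (2011) obtain feasible points from adaptively refined restrictions, as DGS does. To our knowledge, none of these methods has been shown to compete with the best method for each instance.

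The closest results concern certified minimization of a single Lipschitz function $g$, which is our problem without basis functions. Hansen et al. (1991) bound the effort of the method of Piyavskii (1972) by an integral when $n=1$. Bachoc et al. (2021) prove in any dimension that $\int(g-\min g+\alpha)^{-n}$ is the instance complexity of deterministic methods, up to a logarithm and dimension-dependent factors. Inexact and noisy evaluations are treated by de Montbrun and Gerchinovitz (2024) and Zhao (2026). We borrow packing arguments and local perturbations from this literature.

Using these methods for separation incurs a separate certificate at every trial weight vector. Our total effort is comparable to a single certificate, for the most favorable near-optimal vector. It can be exponentially smaller than the cost of checking the optimal vector once. The constant-factor guarantee, the lower bounds for ALPs, and the Rényi representation appear to be new.

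Three ingredients have precedents elsewhere. Refining where dual weight times local error is large is standard for finite elements (Becker and Rannacher 2001), and Munos and Moore (2002) use a similar heuristic for MDPs. Our charging arguments resemble those for weighted vertex cover (Bar-Yehuda and Even 1981, Pitt 1985). The exponent $n/(n+1)$ also governs optimal quantization (Graf and Luschgy 2000).

## 3. Background material

We recall the saddle-point form of the ALP in §3.1 and specify how methods access it in §3.2.

### 3.1. MDP and ALP

We use the setting of Lin et al. (2018). State-action pairs $x=(s,a)$ form a compact, convex, full-dimensional set $\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^n$, with Euclidean diameter $Q$, inradius $R$, and uniform density $p_u$. The MDP has cost $c$, transition kernel $p$, discount factor $\gamma\in(0,1)$, and initial density $q$. It admits an optimal stationary policy, with value function $V^*$. The weights $\theta$ of the basis functions $\phi=(\phi_1,\dots,\phi_B)$ lie in a compact convex set $\Theta\subset\mathbb R^B$. Define

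$$f(\theta,x):=\frac{c(x)-\theta^\top\big(\phi(s)-\gamma\,\mathbb E_p[\phi(s')\mid x]\big)}{1-\gamma}+\theta^\top\mathbb E_q[\phi],$$

$$\mathcal D(\theta):=\min_{x\in\mathcal X}f(\theta,x),\qquad F:=\max_{\theta\in\Theta}\mathcal D(\theta),\qquad \mathcal P(y):=\max_{\theta\in\Theta}\mathbb E_y[f(\theta,x)].$$

Here $y$ ranges over the set $\mathcal Y$ of positive continuous densities on $\mathcal X$. The ALP value is $F$, and we fix a maximizer $\theta^*$. The inequality $l\le\mathcal D(\theta)$ says that $\theta$, with a suitable intercept, is ALP feasible with objective value $l$.

Let $\mu^*$ be the normalized discounted occupancy measure of an optimal policy started from $q$. The basis function terms telescope under $\mu^*$, so

$$\mathbb E_{\mu^*}[f(\theta,x)]=\mathbb E_q[V^*]\quad\text{for all }\theta. \tag{1}$$

In particular, $F\le\mathbb E_q[V^*]$. PSMD works with the KL-regularized value

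$$F(\lambda):=\max_{\theta\in\Theta}\min_{y\in\mathcal Y}\{\mathbb E_y[f(\theta,x)]+\lambda D(y,p_u)\}=\max_{\theta\in\Theta}\big\{-\lambda\log\mathbb E_{p_u}[e^{-f(\theta,x)/\lambda}]\big\}. \tag{2}$$

### 3.2. Constraint evaluations

Fix $\mathcal X,\gamma,q,\phi$, and $\Theta$. For $L>0$, let $\mathcal F(L)$ be the set of instances in which $f(\theta,\cdot)$ is $L$-Lipschitz for every $\theta\in\Theta$. An *evaluation* at $x$ returns an affine function of $\theta$ that estimates $f(\cdot,x)$, using fresh randomness.

**Assumption 1.** *There is a known $\sigma\ge0$ such that, for all $x$, $m\ge1$, and $\iota>0$, the average $\hat f$ of $m$ evaluations at $x$ satisfies*
$$\mathbb P\Big(\max_{\theta\in\Theta}|\hat f(\theta)-f(\theta,x)|>\sigma\sqrt{\iota/m}\Big)\le2e^{-\iota}.$$

Exact evaluations have $\sigma=0$. The estimator used in PSMD simulates one next state. It satisfies Assumption 1 with $\sigma=\sqrt2\,\gamma\,\mathrm{diam}(\phi(\mathcal S))\max_{\Theta}\|\theta\|/(1-\gamma)$. Indeed, an average of $m$ independent centered vectors of norm at most one has norm above $t$ with probability at most $2e^{-mt^2/2}$ (Pinelis 1994, Theorem 3.5). The *Gaussian oracle*, which returns $f(\cdot,x)$ plus a scalar $N(0,\sigma^2/2)$ error, also satisfies the assumption.

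A *method* evaluates constraints adaptively, possibly at random, and returns a pair $(\theta,l)\in\Theta\times\mathbb R$. We denote its number of evaluations by $W$. Throughout, we fix $\alpha>0$ and $\delta\in(0,0.1]$.

- A method is *valid on* $\mathcal F(L')$ if, on each instance of this class, it returns $l>\mathcal D(\theta)$ with probability at most $\delta$.
- It is *accurate on an instance* if it returns $l\ge F-\alpha$ on that instance with probability at least $1-\delta$.

## 4. Certificate size and its saddle-point representation

Consider an instance in $\mathcal F(L)$. The slack of $\theta$ at $x$, relative to the target $F-\alpha$, is

$$\Delta_\theta(x):=f(\theta,x)-F+\alpha .$$

Let $\Theta_\alpha:=\{\theta\in\Theta:\min_x\Delta_\theta(x)>0\}$. This set contains $\theta^*$ because $\Delta_{\theta^*}\ge\alpha$.

An exact evaluation at $x$ verifies the constraints within distance $\Delta_\theta(x)/L$, so a certificate for $\theta$ should need about one evaluation per ball of this size. Accordingly, call $Z\subset\mathcal X$ *$\theta$-separated* if

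$$70L\|z-z'\|\ge\Delta_\theta(z)+\Delta_\theta(z')\quad\text{for all distinct }z,z'\in Z.$$

The open balls of radius $\Delta_\theta(z)/(70L)$ around its points are then disjoint. For $\theta\in\Theta_\alpha$ and a noise parameter $v\ge0$, define

$$K_\alpha(\theta,v):=\sup_{Z\ \theta\text{-separated}}\ \sum_{z\in Z}\Big(1+\frac{v}{\Delta_\theta(z)^2}\Big),\qquad \Phi_\alpha(\theta,v):=\mathbb E_{p_u}\Big[\Big(\frac{LQ}{\Delta_\theta(x)}\Big)^n\Big(1+\frac{v}{\Delta_\theta(x)^2}\Big)\Big].$$

Let $K_\alpha(v)$ and $\Phi_\alpha(v)$ be their infima over $\theta\in\Theta_\alpha$. We omit $v$ when it is zero and call $K_\alpha(v)$ the *certificate size*. It is finite and at least one. Proposition 1 shows that the two quantities agree up to geometric constants.

**Proposition 1.** *If $\alpha\le LQ$, then for all $\theta\in\Theta_\alpha$ and $v\ge0$,*
$$\tfrac12(33R/Q)^n\,\Phi_\alpha(\theta,v)\le K_\alpha(\theta,v)\le2\cdot71^n\,\Phi_\alpha(\theta,v).$$

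The minimization over $\theta$ has a dual in terms of violation densities. Define the Rényi divergence of order $n/(n+1)$ and the corresponding analogue of (2):

$$D_n(y,p_u):=-(n+1)\log\mathbb E_{p_u}\big[(y/p_u)^{n/(n+1)}\big],\qquad F_n(\lambda):=\max_{\theta\in\Theta}\inf_{y\in\mathcal Y}\{\mathbb E_y[f(\theta,x)]+\lambda D_n(y,p_u)\}.$$

**Theorem 1.** *For every instance in $\mathcal F(L)$,*
$$\Phi_\alpha=\sup_{y\in\mathcal Y}\Big(\frac{LQ}{\mathcal P(y)-F+\alpha}\Big)^ne^{-D_n(y,p_u)}=\sup_{\lambda>0}\Big(\frac{eLQ}{n\lambda}\Big)^n\exp\Big(-\frac{F_n(\lambda)-F+\alpha}{\lambda}\Big).$$

An instance is thus expensive when it has a violation density that is both nearly optimal and widely spread. Jensen's inequality gives $D_n\le D$. Taking $\lambda=\alpha/n$ therefore yields

$$\Phi_\alpha\ge(LQ/\alpha)^n\,e^{-(F(\lambda)-F)/\lambda}.$$

Hence the regularization gap $F(\lambda)-F$, an error term in the analysis of PSMD, limits the possible savings over a uniform grid.

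## 5. DGS algorithm and guarantees

We present DGS in §5.1 and compare it with arbitrary methods in §5.2.

### 5.1. Algorithm

---

**Algorithm 1** DGS

**Input:** $\alpha,\delta,L,\sigma$. Write $\iota_t:=\log(4t^2/\delta)$.

1. Set $t=1$ and $m_1=1$, and choose any $z_1\in\mathcal X$.
2. Average $m_t$ evaluations at $z_t$ to obtain $\hat f_t$. Set $\epsilon_t=\sigma\sqrt{\iota_t/m_t}$.
3. Define the uncertainty $u(x)=\min_{i\le t}\{\epsilon_i+L\|x-z_i\|\}$. Let $X_i$ be the set of $x\in\mathcal X$ at which index $i$ attains this minimum, and let $I=\{i:X_i\neq\emptyset\}$. For $i\in I$, let $x_i$ maximize $u$ over $X_i$, and set $u_i=u(x_i)$.
4. Compute
$$l=\max_{\theta\in\Theta}\min_{i\in I}\{\hat f_i(\theta)-u_i\}, \tag{3}$$
a maximizer $\theta$, and a probability vector $y$ on $I$ with $\max_{\vartheta\in\Theta}\sum_iy_i(\hat f_i(\vartheta)-u_i)=l$.
5. Set $\bar u=\sum_iy_iu_i$. If $2\bar u\le\alpha$, stop.
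6. Set $k_i=\max\{1,\lceil16\sigma^2\iota_{t+1}/u_i^2\rceil\}$. Draw $i\in I$ with probability proportional to $y_iu_i/k_i$. Set $z_{t+1}=x_i$ and $m_{t+1}=k_i$, increase $t$ by one, and go to Step 2.

**Output:** $\theta$ and $l$.

---

All $u_i$ are positive. The vector $y$ exists by minimax duality, and (3) is a linear program when $\Theta$ is a polytope.

The analysis rests on Step 6. For any $\vartheta\in\Theta_\alpha$, duality bounds the $y$-average of the slacks $\Delta_\vartheta(x_i)$ by $4\bar u$. At least half of the mass $y_iu_i$ therefore lies on points whose uncertainty is still at least one eighth of their slack. These are points that the certificate of $\vartheta$ has yet to cover. DGS makes progress on this certificate without knowing $\vartheta$.

**Theorem 2.** *Consider an instance in $\mathcal F(L)$ under Assumption 1, and let $v=\sigma^2\log(1/\delta)$. There is an event $G$ of probability at least $1-\delta$ on which DGS stops with $F-\alpha\le l\le\mathcal D(\theta)$. Moreover:*

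*(a) If $\sigma=0$, then $\mathbb P(G)=1$ and $\mathbb E[W]\le1+2K_\alpha$.*

*(b) For any $\sigma\ge 0$ and an absolute constant $C$,*
$$\mathbb E[W\mathbf 1_G]\le C\,K_\alpha(v)\Big(1+\frac{\log K_\alpha(v)}{\log(1/\delta)}\Big).$$

### 5.2. Lower bounds and instance optimality

The competing method in Theorem 3 needs to be accurate on only one instance, so it may be designed with that instance in mind. The proof perturbs only costs, so the competitor may also know the transition kernel.

**Theorem 3.** *Consider an instance in $\mathcal F(L)$ with the Gaussian oracle ($\sigma=0$ is allowed), and let $v=\sigma^2\log(1/\delta)$. Suppose a method is accurate on this instance and valid on $\mathcal F(L')$. The following bounds hold on this instance.*

*(a) If $L'=281L$, then $\mathbb E[W]\ge\max\{0.3K_\alpha,\ K_\alpha(v)/164\}$.*

*(b) If $L'=(1+\varepsilon)L$ with $\varepsilon\in(0,1]$, and $\alpha\le LQ$, then*
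$$\mathbb E[W]\ge\Big(\frac{\varepsilon R}{4Q}\Big)^n\frac{\Phi_\alpha(v)}{164\,(1+n\log(LQ/\alpha))}.$$

Since $1+2K_\alpha\le3K_\alpha$, Theorems 2(a) and 3(a) give our main conclusion.

**Corollary 1.** *Suppose evaluations are exact. On every instance in $\mathcal F(L)$, the expected number of evaluations of DGS is at most 10 times that of any method that is accurate on this instance and valid on $\mathcal F(281L)$.*

Under Gaussian noise, the corresponding ratio for $\mathbb E[W\mathbf 1_G]$ is $\mathcal O(1+\log K_\alpha(v)/\log(1/\delta))$. It is an absolute constant when $\delta\le1/K_\alpha(v)$.

Corollary 1 requires the competitor to be valid on a larger class than DGS. To compare on the same class, run DGS with $L'$ in place of $L$, which multiplies $\Phi_\alpha$ by $(L'/L)^n$. For exact evaluations, $\alpha\le LQ$, and $L'=281L$, Proposition 1 gives a ratio of $(C'Q/R)^n$ with $C'$ absolute. This ratio is still independent of $B$, $\gamma$, $\Theta$, and $\alpha$. Theorem 3(b) covers smaller margins at the price of a logarithm.

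One may also want the bound without the weights. This saves at most a factor of order $B$, and only a constant for deterministic methods.

**Proposition 2.** *Suppose a method uses exact evaluations and returns only a number $l$. Assume that $\mathbb P(l>F)\le\delta$ on every instance in $\mathcal F(141L)$, and that the method is accurate on a given instance in $\mathcal F(L)$. On that instance, $\mathbb E[W]\ge K_\alpha/(2B+2)$. If the method is deterministic, then $W\ge K_\alpha$.*

## 6. DGS implementation

Step 3 uses no evaluations, but it requires a weighted Voronoi computation. For $\mathcal X=[0,1]^n$ and exact evaluations, the following variant avoids both this computation and randomization.

Maintain a partition of $\mathcal X$ into dyadic cubes $X_i$, starting from $\mathcal X$ itself. Let $x_i$ be the center of $X_i$, let $\hat f_i=f(\cdot,x_i)$, and let $u_i$ be $L$ times the circumradius of $X_i$. Each new cube receives a counter set to zero. Steps 4 and 5 are unchanged. In place of Step 6, increase the counters continuously at rates $y_iu_i$ until one of them reaches 1. Split every cube whose counter equals 1 into its $2^n$ children, evaluate their centers, and return to Step 4.

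**Proposition 3.** *On every instance in $\mathcal F(L)$, this variant returns $F-\alpha\le l\le\mathcal D(\theta)$ after at most $1+4\cdot9^n\,\Phi_\alpha$ evaluations.*

The same bound applies to the number of programs (3) that are solved and to the number of affine pieces in each.

## 7. Two consequences

### 7.1. The choice of weights matters

A natural strategy is to solve the ALP, or its regularization (2), and then certify the solution. Proposition 4 shows that this can be far more expensive than DGS, even if the solution is supplied for free.

**Proposition 4.** *Fix $d\ge1$ and $\gamma$. For all sufficiently small $\alpha$, there is an instance in $\mathcal F(\sqrt2)$ with $\mathcal S=[0,1]^d$, $\mathcal A=[0,1]$, $B=1$, and exact evaluations such that:*

*(a) DGS has $\mathbb E[W]=\mathcal O(\log(1/\alpha))$.*

*(b) Every ALP optimum, and every maximizer in (2) with $0<\lambda\le\alpha$, satisfies $\theta\le0$.*

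*(c) Any method that is valid on $\mathcal F(281\sqrt2)$, is accurate on this instance, and returns $\theta\le0$ on it has $\mathbb E[W]=\Omega\big((\alpha\log(1/\alpha))^{-d}\big)$.*

*The implied constants depend only on $d$.*

### 7.2. Tight bounds are expensive

Better basis functions reduce the approximation gap $\mathbb E_q[V^*]-F$. When transitions are diffuse, a small gap forces a large certificate, whichever basis achieves it.

**Proposition 5.** *Consider an instance in $\mathcal F(L)$ with $\mathcal S\subset\mathbb R^d$, in which $q$ and all $p(\cdot\mid x)$ have densities bounded by $\bar\rho$. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. Then*
$$K_\alpha\ge\frac1{2\bar\rho\,\omega_d}\Big(\frac{17L}{\alpha+\mathbb E_q[V^*]-F}\Big)^d .$$

## 8. Conclusions

In terms of constraint evaluations, solving an ALP with a certificate costs about as much as verifying its most easily verified near-optimal solution. Sampling from the dual solution, reweighted by uncertainty, attains this cost with no loss in the number of basis functions. A Rényi-regularized saddle-point problem describes the cost on each instance.

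Our results have three limits. They require a known Lipschitz bound, and the lower bounds need a margin in that bound. With noise, they leave a logarithmic gap and do not exploit variances that depend on $\theta$ or $x$. Finally, the lower bounds concern certification of the ALP and do not restrict other ways of bounding the optimal policy cost.

# Electronic Companion

## EC.1. Proofs

We use three facts repeatedly.

1. *Minimax theorem* (Fan 1953). If a real function $h(\theta,w)$ is affine in $\theta\in\Theta$ and convex in $w$ on a convex set, then $\max_\theta\inf_wh=\inf_w\max_\theta h$.

2. *Cost perturbations.* If $b$ is $\Lambda$-Lipschitz, replacing $c$ by $c-(1-\gamma)b$ replaces $f$ by $f-b$. This maps $\mathcal F(L)$ into $\mathcal F(L+\Lambda)$.

3. *Neighbors.* For $\theta\in\Theta_\alpha$, call $x$ and $z$ *neighbors* if $70L\|x-z\|<\Delta_\theta(x)+\Delta_\theta(z)$. Since $\Delta_\theta$ is $L$-Lipschitz, neighbors satisfy
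$$L\|x-z\|\le\tfrac2{69}\Delta_\theta(z),\qquad\Delta_\theta(x)\ge\tfrac{67}{69}\Delta_\theta(z). \tag{EC.1}$$
Separated sets have bounded cardinality because $\min\Delta_\theta>0$. Thus every $U\subset\mathcal X$ has a maximal $\theta$-separated subset, and each point of $U$ has a neighbor in that subset.

**Proof of Proposition 1.** Write $\Delta=\Delta_\theta$. Since $\min\Delta\le\alpha$, we have $\Delta\le\alpha+LQ\le2LQ$. A ball of radius $r\le Q$ centered in $\mathcal X$ has $p_u$-measure at least $(r/Q)^n$, as one sees by shrinking $\mathcal X$ toward its center. Any ball of radius $r$ has measure at most $(r/R)^n$.

Let $Z$ be $\theta$-separated. On the ball of radius $\Delta(z)/(70L)$ around $z\in Z$, we have $\Delta\le\frac{71}{70}\Delta(z)$. This ball therefore contributes at least $71^{-n}(70/71)^2(1+v/\Delta(z)^2)$ to $\Phi_\alpha(\theta,v)$. The balls are disjoint, which proves the upper bound.

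Now let $Z$ be maximal in $\mathcal X$. By (EC.1), the neighbors of $z\in Z$ contribute at most
$$\Big(\frac{2\Delta(z)}{69LR}\Big)^n\Big(\frac{69LQ}{67\Delta(z)}\Big)^n\Big(\frac{69}{67}\Big)^2\Big(1+\frac v{\Delta(z)^2}\Big)\le2\Big(\frac Q{33R}\Big)^n\Big(1+\frac v{\Delta(z)^2}\Big).$$
Summing over $Z$ proves the lower bound. □

**Proof of Theorem 1.** Unmarked expectations are under $p_u$. Let $\mathcal W$ be the convex set of positive continuous functions $w$ with $\mathbb E[w^{n/(n+1)}]\ge1$. Define the concave function $H(\theta):=\inf_{w\in\mathcal W}\mathbb E[w\Delta_\theta]$.

For $\theta\in\Theta_\alpha$, Hölder's inequality gives
$$\mathbb E[w^{n/(n+1)}]\le\mathbb E[w\Delta_\theta]^{n/(n+1)}\,\mathbb E[\Delta_\theta^{-n}]^{1/(n+1)},$$
with equality when $w\propto\Delta_\theta^{-(n+1)}$. Hence $H(\theta)=\mathbb E[\Delta_\theta^{-n}]^{-1/n}$.

If $\min\Delta_\theta<0$, then $H(\theta)=-\infty$, because $w$ can be made arbitrarily large where $\Delta_\theta<0$. If $\min\Delta_\theta=0$, then $(1-t)\theta+t\theta^*\in\Theta_\alpha$ for $t\in(0,1]$. Concavity and $t\to0$ give $H(\theta)\le\sup_{\Theta_\alpha}H$. By the minimax theorem,
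$$LQ\,\Phi_\alpha^{-1/n}=\max_{\theta\in\Theta}H(\theta)=\inf_{w\in\mathcal W}\max_{\theta\in\Theta}\mathbb E[w\Delta_\theta].$$

Write $w=ty/p_u$ with $t>0$ and $y\in\mathcal Y$. Then $w\in\mathcal W$ if and only if $t\ge e^{D_n(y,p_u)/n}$. The inner maximum equals $t(\mathcal P(y)-F+\alpha)$, which is positive because $\mathcal P(y)\ge F$. Choosing the smallest admissible $t$ proves the first identity.

For the second, apply $h^{-n}=\sup_{\lambda>0}(e/(n\lambda))^ne^{-h/\lambda}$ with $h=\mathcal P(y)-F+\alpha$, and exchange the two suprema. The function $D_n(\cdot,p_u)$ is convex, so the minimax theorem gives $\inf_y\{\mathcal P(y)+\lambda D_n(y,p_u)\}=F_n(\lambda)$. □

Lemmas EC.1 and EC.2 prepare the proof of Theorem 2. Call $\hat f_i$ *good* if $|\hat f_i(\vartheta)-f(\vartheta,z_i)|\le\epsilon_i$ for all $\vartheta\in\Theta$.

**Lemma EC.1.** *Suppose $\hat f_1,\dots,\hat f_t$ are good. Then $l\le\mathcal D(\theta)\le F\le l+2\bar u$ in iteration $t$. If also $2\bar u>\alpha$, then for every $\vartheta\in\Theta_\alpha$,*
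$$\sum_{i:\ \Delta_\vartheta(x_i)\le8u_i}y_iu_i\ \ge\ \bar u/2 .$$

*Proof.* For $x\in X_i$ and $\vartheta\in\Theta$,
$$|f(\vartheta,x)-\hat f_i(\vartheta)|\le\epsilon_i+L\|x-z_i\|=u(x)\le u_i. \tag{EC.2}$$
The sets $X_i$ cover $\mathcal X$, so $\mathcal D(\theta)\ge l$. By (EC.2) and the choice of $y$,
$$\sum_iy_if(\vartheta,x_i)\le\sum_iy_i(\hat f_i(\vartheta)-u_i)+2\bar u\le l+2\bar u .$$
Taking $\vartheta=\theta^*$ gives $F\le l+2\bar u$.

If $2\bar u>\alpha$, the same display and $l\le F$ give $\sum_iy_i\Delta_\vartheta(x_i)\le2\bar u+\alpha\le4\bar u$. For $\vartheta\in\Theta_\alpha$ all terms are nonnegative. The indices with $\Delta_\vartheta(x_i)>8u_i$ therefore contribute at most $\bar u/2$ to $\sum_iy_iu_i$. □

For $t\ge2$, let $r_t$ be the value $u_i$ of the index drawn to produce $z_t$. By construction,
$$r_t=\min_{j<t}\{\epsilon_j+L\|z_t-z_j\|\},\qquad\epsilon_t\le r_t/4,\qquad m_t\le1+16\sigma^2\iota_t/r_t^2. \tag{EC.3}$$
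Given $\vartheta\in\Theta_\alpha$, call iteration $t\ge2$ *useful* if $\Delta_\vartheta(z_t)\le8r_t$.

**Lemma EC.2.** *On every run, the useful iterations $t\le T$ together use at most $K_\alpha(\vartheta,2160\sigma^2\iota_T)$ evaluations.*

*Proof.* Write $\Delta=\Delta_\vartheta$. Take a maximal $\vartheta$-separated subset $Z$ of the points of these iterations. Assign each such iteration $t$ to a neighbor of $z_t$ in $Z$. If $t$ is assigned to $z$, then (EC.1) gives
$$r_t\ge\Delta(z_t)/8\ge\tfrac{67}{552}\Delta(z)\ge\Delta(z)/9. \tag{EC.4}$$
Suppose an earlier iteration $j$ is also assigned to $z$. Then
$$L\|z_t-z_j\|\le\tfrac4{69}\Delta(z)\le\tfrac{32}{67}r_t\le r_t/2.$$
By (EC.3), $r_t\le\epsilon_j+r_t/2$, and so
$$r_t\le2\epsilon_j\le r_j/2. \tag{EC.5}$$

If $\sigma=0$, this contradicts (EC.4). Each $z$ then receives a single iteration, which uses one evaluation.

If $\sigma>0$, (EC.5) gives $r_t^2\le4\sigma^2\iota_T$. Hence $m_t\le20\sigma^2\iota_T/r_t^2$ for every iteration assigned to $z$ except possibly the first, which exceeds this bound by at most one. Along these iterations $r_t$ decreases by a factor of at least two each time and stays above $\Delta(z)/9$. Their total cost is thus at most
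$$1+20\cdot\tfrac43\cdot81\,\sigma^2\iota_T/\Delta(z)^2=1+2160\,\sigma^2\iota_T/\Delta(z)^2.$$
Summing over $Z$ proves the claim. □

**Proof of Theorem 2.** Let $G$ be the event that all computed estimates are good. Applying Assumption 1 conditionally on the past gives $\mathbb P(G^c)\le\sum_t\delta/(2t^2)\le\delta$, and $\mathbb P(G^c)=0$ if $\sigma=0$. By Lemma EC.1, any output produced on $G$ is correct.

Let $G_t$ be the event that DGS reaches Step 6 in iteration $t$ and $\hat f_1,\dots,\hat f_t$ are good. These events decrease in $t$. For $N\ge1$, set
$$T_N=1+\sum_{t<N}\mathbf 1_{G_t},\qquad W_N=1+\sum_{t<N}\mathbf 1_{G_t}m_{t+1}.$$
Then $T_N\le\min\{N,W_N\}$.

Fix $\vartheta\in\Theta_\alpha$ and condition on a history in $G_t$, just before the draw in Step 6. With $S=\sum_iy_iu_i/k_i$, index $i$ contributes $y_iu_i/S$ to the conditional mean of $m_{t+1}$. By Lemma EC.1, useful outcomes account for at least half of this mean. Summing over $t$ and applying Lemma EC.2 gives
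$$\mathbb E[W_N]\le1+2\,\mathbb E\big[K_\alpha(\vartheta,2160\sigma^2\iota_{T_N})\big]<\infty. \tag{EC.6}$$
The left side does not depend on $\vartheta$. For $\sigma=0$, minimizing over $\vartheta$ gives $\mathbb E[W_N]\le1+2K_\alpha$.

For $\sigma>0$, put $K=K_\alpha(v)$ and $\bar W=\mathbb E[W_N]$. We use $K_\alpha(\vartheta,\tau v)\le\tau K_\alpha(\vartheta,v)$ for $\tau\ge1$, minimize over $\vartheta$, and apply Jensen's inequality. Then (EC.6) becomes
$$\bar W\le1+4320K\,\frac{\log(4\bar W^2/\delta)}{\log(1/\delta)}\le8641K+\beta\log\bar W,\qquad\beta:=\frac{8640K}{\log(1/\delta)}.$$
Since $\beta\log\bar W\le\bar W/2+\beta\log(2\beta)$, we obtain $\bar W\le CK(1+\log K/\log(1/\delta))$.

On $G$, $W_N$ increases to $W$. Monotone convergence proves (a) and (b), and shows that DGS stops on $G$ after a null set is removed. □

The next lemma extracts a single certificate from a randomized method. Let $\nu(x,r)$ be the expected number of evaluations that the method makes, on the given instance, at distance less than $r$ from $x$.

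**Lemma EC.3.** *In the setting of Theorem 3, let $L'=L+\Lambda$ with $\Lambda>0$, and suppose $\mathbb E[W]<\infty$. There is a $\vartheta\in\Theta$ with $\Delta_\vartheta\ge\alpha/2$ such that, for all $x\in\mathcal X$,*
$$\nu\Big(x,\frac{4\Delta_\vartheta(x)}\Lambda\Big)\ge\max\Big\{0.3,\ \frac v{160\Delta_\vartheta(x)^2}\Big\}\ge\frac1{164}\Big(1+\frac v{\Delta_\vartheta(x)^2}\Big).$$
*This $\vartheta$ is the midpoint of $\theta^*$ and a conditional mean of the returned weights.*

*Proof.* Let $A$ be the event that the output satisfies $F-\alpha\le l\le\mathcal D(\theta)$. Then $\mathbb P(A)\ge0.8$, and $\Delta_\theta\ge0$ on $A$. Set $\vartheta=(\mathbb E[\theta\mid A]+\theta^*)/2$. Since the slack is affine in the weights,
$$\Delta_\vartheta\ge\alpha/2,\qquad\mathbb E[\Delta_\theta(x)\mid A]\le2\Delta_\vartheta(x).$$

Fix $x$ and write $h=4\Delta_\vartheta(x)$. By Markov's inequality, the event $E=A\cap\{\Delta_\theta(x)<h\}$ has probability at least $0.4$. We regard $E$ as a fixed set of outputs.

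Perturb the instance by $b(x')=(h-\Lambda\|x'-x\|)_+$, and let $\mathbb P'$ be the law of the method on the perturbed instance, which lies in $\mathcal F(L')$. Every output in $E$ is invalid there, since
$$f(\theta,x)-b(x)<F-\alpha\le l.$$
Thus $\mathbb P'(E)\le\delta$.

Couple the two runs using the same randomness. They coincide unless an evaluation is made within distance $h/\Lambda$ of $x$. Hence $\nu(x,h/\Lambda)\ge0.4-\delta\ge0.3$.

If $\sigma>0$, the KL divergence between the two laws of an evaluation is at most $h^2/\sigma^2$ inside this ball and zero outside. We apply the chain rule and data processing, as in Kaufmann et al. (2016, Lemma 1). With $\mathrm{kl}$ denoting binary relative entropy,
$$\nu(x,h/\Lambda)\,\frac{h^2}{\sigma^2}\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\ge\mathrm{kl}(0.4,\delta)\ge0.4\log\frac1\delta-0.68\ge0.1\log\frac1\delta .$$
This gives the second term of the maximum. The last inequality of the lemma holds because $10/3+160\le164$. □

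**Proof of Theorem 3.** We may assume $\mathbb E[W]<\infty$. For (a), take $\Lambda=280L$ in Lemma EC.3, so that the radii equal $\Delta_\vartheta(x)/(70L)$. Summing over the disjoint balls of any $\vartheta$-separated set gives $\mathbb E[W]\ge0.3K_\alpha(\vartheta,0)$ and $\mathbb E[W]\ge K_\alpha(\vartheta,v)/164$.

For (b), take $\Lambda=\varepsilon L$. Multiply the inequality of the lemma by $(LQ/\Delta_\vartheta(x))^n$ and integrate against $p_u$. An evaluation at $z$ is counted at $x$ only if
$$\Delta_\vartheta(x)\ge\tfrac\Lambda4\max\{r_0,\|x-z\|\},\qquad r_0:=2\alpha/\Lambda.$$
The volume of $\mathcal X$ is at least that of a ball of radius $R$. Fubini's theorem and polar coordinates around $z$ therefore give
$$\frac{\Phi_\alpha(\vartheta,v)}{164}\le\mathbb E[W]\Big(\frac{4Q}{\varepsilon R}\Big)^n\int_0^Q\frac{nr^{n-1}\,dr}{\max\{r_0,r\}^n}\le\mathbb E[W]\Big(\frac{4Q}{\varepsilon R}\Big)^n\Big(1+n\log\frac{LQ}\alpha\Big).\qquad\square$$

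**Proof of Proposition 2.** Call $(x,r)\in\mathcal X\times[0,\infty)$ *light* if $\nu(x,r)\le1/(2B+2)$. To each light pair attach the compact convex set $\{\theta\in\Theta:\Delta_\theta(x)\ge140Lr\}$.

Suppose the sets of some $B+1$ light pairs $(x_j,r_j)$ have no common point. Perturb the instance by $b=\max_j140L(r_j-\|\cdot-x_j\|)_+$. The new instance lies in $\mathcal F(141L)$. Every $\theta$ has some $j$ with $f(\theta,x_j)-b(x_j)<F-\alpha$, so the new ALP value is below $F-\alpha$.

On the original instance, with probability at least $0.9-0.5>\delta$, the method avoids all $B+1$ balls and returns $l\ge F-\alpha$. Such runs are unchanged on the new instance, which contradicts the hypothesis.

By Helly's theorem, compact convex sets in $\mathbb R^B$ have a common point if every $B+1$ of them do. Let $\theta$ be such a point. Pairs with $r=0$ are light, so $\Delta_\theta\ge0$. Then $\vartheta=(\theta+\theta^*)/2$ lies in $\Theta_\alpha$ and satisfies $2\Delta_\vartheta>\Delta_\theta$. Consequently, no pair $(x,\Delta_\vartheta(x)/(70L))$ is light. Summing over a $\vartheta$-separated set proves the first claim. For a deterministic method $\nu$ is integer valued, so each of these balls contains an evaluation. □

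**Proof of Proposition 3.** The proof of Lemma EC.1 uses only that the sets $X_i$ cover $\mathcal X$, that $x_i\in X_i$, and that $|f(\vartheta,x)-\hat f_i(\vartheta)|\le u_i$ on $X_i$. It therefore applies to this variant and proves correctness at termination.

Fix $\vartheta\in\Theta_\alpha$. Call a dyadic cube useful if $\Delta_\vartheta(x_i)\le8u_i$, and let $M$ be the number of useful cubes. By Lemma EC.1, useful cubes receive at least half of every counter increase. No counter exceeds one, so the sum of all counters, including those of split cubes, is at most $2M$. There are thus at most $2M$ splits and $1+2^{n+1}M$ evaluations.

A cube of side $2^{-k}$ has $u_i=LQ2^{-k-1}$. If it is useful, then $\Delta_\vartheta\le9u_i$ on it, that is, $2^k\le4.5LQ/\Delta_\vartheta(x)$ at each of its points $x$. Hence
$$M\le\int_{\mathcal X}\ \sum_{k\ge0:\ 2^k\le4.5LQ/\Delta_\vartheta(x)}2^{kn}\,dx\le2\cdot4.5^n\,\Phi_\alpha(\vartheta,0).$$
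Minimizing over $\vartheta$ completes the proof. □

**Proof of Proposition 4.** Let $h=(d+2)\alpha\log(1/\alpha)$, $\Theta=[-1/2,1]$, and
$$c(s,a)=(1-\gamma)\big(a+\min\{\|s\|,h\}\big),\qquad\phi(s)=(1-\gamma)\big(\alpha/2-(\|s\|-h)_+\big).$$
For small $\alpha$, $\phi$ takes both signs. Choose a continuous density $q$ with $\mathbb E_q[\phi]=0$, and let $p(\cdot\mid x)=q$. Then
$$f(\theta,s,a)=a+\min\{\|s\|,h\}+\theta\big((\|s\|-h)_+-\alpha/2\big),$$
which is $\sqrt2$-Lipschitz in $(s,a)$. We have $\mathcal D(0)=0$ and $\mathcal D(\theta)\le f(\theta,0,0)=-\theta\alpha/2$. Hence $0\le F\le\alpha/4$, and every ALP optimum is nonpositive.

(a) At $\theta=1$, we have $\Delta_1(x)\ge a+\|s\|+\alpha/4\ge\|x\|+\alpha/4$. Therefore $\Phi_\alpha=\mathcal O(\log(1/\alpha))$. Proposition 1 and Theorem 2(a) give the claim.

(b) The last objective in (2) is concave in $\theta$. Its derivative at zero is $\mathbb E[(\|s\|-h)_+]-\alpha/2$, where $s$ has density proportional to $e^{-\min\{\|s\|,h\}/\lambda}$. Integrating over $[0,\lambda/\sqrt d]^d$ shows that the normalizing constant is at least $e^{-1}(\lambda/\sqrt d)^d$. The function $\lambda^{-d}e^{-h/\lambda}$ increases on $(0,h/d]$, which contains $(0,\alpha]$. Thus, for small $\alpha$,
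$$\mathbb E[(\|s\|-h)_+]\le e\,d^{(d+1)/2}\lambda^{-d}e^{-h/\lambda}\le e\,d^{(d+1)/2}\alpha^2<\alpha/2 .$$
The derivative is negative, so no maximizer is positive.

(c) Assume $\mathbb E[W]<\infty$. The point $\vartheta$ of Lemma EC.3 is nonpositive, so $\Delta_\vartheta(s,a)\le a+h+2\alpha\le a+2h$. It follows that
$$\Phi_\alpha(\vartheta,0)\ge(LQ)^{d+1}\int_0^1(a+2h)^{-(d+1)}\,da=\Omega(h^{-d}).$$
The proof of Theorem 3(a) gives $\mathbb E[W]\ge0.3K_\alpha(\vartheta,0)$, and Proposition 1 completes the argument. □

**Proof of Proposition 5.** Let $h=\alpha+\mathbb E_q[V^*]-F$, and fix $\theta\in\Theta_\alpha$. By (1), $\mathbb E_{\mu^*}[\Delta_\theta]=h$. Hence the set $U=\{x:\Delta_\theta(x)\le2h\}$ has $\mu^*(U)\ge1/2$.

Let $Z$ be a maximal $\theta$-separated subset of $U$. Every point of $U$ lies within distance $4h/(70L)\le h/(17L)$ of $Z$. The state marginal of $\mu^*$ is a mixture of $q$ and transition laws, so its density is at most $\bar\rho$. Therefore
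$$1/2\le\mu^*(U)\le|Z|\,\bar\rho\,\omega_d\,\big(h/(17L)\big)^d .$$
Since $K_\alpha(\theta,0)\ge|Z|$ and $\theta$ was arbitrary, the claim follows. □
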